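# A Characterization of Exact Convex Fitting for Directed Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a discrete directed acyclic graph (DAG) model can be maximized in closed form. Maximal ancestral graphs (MAGs), which describe the conditional independences that remain when some variables of a DAG are latent, are instead fitted by local ascent, in general without a guarantee of reaching the maximum.

This paper attaches a convex program to every directed MAG. Using the mark changes of Zhang and Spirtes (2005), we show that its value is constant on each Markov equivalence class. We then determine exactly the classes for which it always returns the maximum likelihood: they are the ones that satisfy a running intersection condition. For graphs without a triangle of bi-directed edges, the same condition is necessary and sufficient for the maximum likelihood estimate to be unique for all positive data.

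## 1 INTRODUCTION

Score-based search over DAGs rests on two facts about the maximized likelihood. It is easy to compute, and it is the same for Markov equivalent graphs. Chickering (1995) established such invariance properties of scores from a transformational characterization of equivalence. Zhang and Spirtes (2005) gave the corresponding characterization for directed MAGs (see also Tian 2005), and proposed applying it to scores once discrete MAG models had been parameterized.

The parameterization now exists (Richardson 2009, Evans and Richardson 2013, 2014), but computing the score has proved troublesome. The algorithms of Drton and Richardson (2008) and Evans and Richardson (2010) improve one vertex at a time, and carry only local guarantees. Drton and Richardson (2008) raised the question whether the estimate is unique. Drton (2009, Theorem 13) proved uniqueness for complete chain components, where the constraints are linear. Hu and Evans (2024) cite the lack of convexity as a reason to replace the likelihood by another score.

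In this paper we weaken the marginalization equations of a directed MAG to inequalities. This yields a geometric program, which is convex in logarithmic coordinates (Boyd et al. 2007). We prove that its value is an invariant of the equivalence class, and that it equals the maximized likelihood for all state spaces and data if and only if the class has a property that we call being *junctional*. For a class that is not junctional, no further multiplicative identity among marginals closes the gap. If such a class has a member without a bi-directed triangle, the failure belongs to the likelihood itself, which for suitable data has more than one global maximum.

Several ingredients have precedents. Alldredge and Armstrong (1974) applied geometric programming to multinomial likelihoods. Weakening marginal equations to inequalities is the idea behind sub-no-signalling strategies, which lose nothing for two players but do for three (Ito 2010, Lancien and Winter 2016). The role of running intersection in extending marginals goes back to Vorob'ev (1962), and parity checks are a standard way to defeat such extensions (see Atserias and Kolaitis 2021).

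The rest of this section fixes notation and recalls known results. Section 2 introduces the program and the graphical condition, and builds up to the main result, Theorem 5. Section 3 discusses its use and what it leaves open.

### 1.1 DIRECTED ANCESTRAL GRAPHS

A graph $\mathcal G$ on a vertex set $V$, with directed and bi-directed edges, is **ancestral** if it has no directed cycle and no bi-directed edge joins a vertex to one of its ancestors. It is a **DMAG** if, in addition, any two non-adjacent vertices are m-separated by some set. The ends of a bi-directed edge are **spouses**.

We write $\mathrm{An}(S)$ and $\mathrm{De}(S)$ for the ancestors and descendants of $S$, both including $S$. We write $\mathrm{Pa}(S)$ for the parents, and $\mathrm{Fa}(S)=S\cup\mathrm{Pa}(S)$. Adding and removing a vertex are denoted by $S+v$ and $S-v$.

A set $W$ is **ancestral** if $\mathrm{An}(W)=W$. A vertex of $S$ is **barren** in $S$ if it has no other descendant in $S$. The **components** of a set are its connected components under bi-directed edges. Those of an ancestral set are also called **districts**. We use m-separation only in the following form (Richardson and Spirtes 2002, Theorem 3.18).

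**Proposition 1.** *Let $X,Y,Z$ be disjoint and $W=\mathrm{An}(X\cup Y\cup Z)$. Join two vertices of $W$ whenever both lie in $\mathrm{Fa}(C)$ for some district $C$ of $W$. Then $Z$ m-separates $X$ and $Y$ if and only if it separates them in this undirected graph.*

**Definition 1 (cell).** *A **cell** is a district of some ancestral set. Equivalently, it is a set $C$ that is a district of $\mathrm{An}(C)$. A subset $B$ of a cell $T$ is **initial** if $\mathrm{An}(B)\cap T=B$.*

The components of an initial set $B$ are districts of $\mathrm{An}(B)$, so they are cells. Every cell $C\subseteq T$ is a component of the initial set $\mathrm{An}(C)\cap T$.

### 1.2 MARKOV EQUIVALENCE

Two DMAGs are **Markov equivalent** if they have the same m-separations. We need the following part of the characterization by Zhang and Spirtes (2005). It is their Theorem 3, whose proof uses only mark changes that satisfy conditions (t2) and (t3) of their Lemma 1.

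**Proposition 2.** *Any two Markov equivalent DMAGs are connected, through equivalent DMAGs, by steps that exchange an edge $a\to b$ with $a\leftrightarrow b$. At each step, the graph containing $a\to b$ has this property: if $z$ equals $a$, or is joined to $a$ by a bi-directed path inside $\mathrm{Pa}(b)$, then every parent or spouse of $z$ is adjacent to $b$.*

The next notion, and the proposition after it, are due to Hu and Evans (2020).

**Definition 2 (parametrizing set).** *A set $S$ is **constrained** if two of its vertices are m-separated by a set that contains the rest of $S$. Otherwise it is **parametrizing**.*

**Proposition 3.** *A non-empty set $S$ is parametrizing if and only if $S\subseteq\mathrm{Fa}(C)$ for some district $C$ of $\mathrm{An}(S)$.*

This district, denoted $\mathrm{top}(S)$, contains all barren vertices of $S$, so it has the same ancestors as $S$. It follows that *adding ancestors of a constrained set to it leaves it constrained*. A pair is parametrizing if and only if it is adjacent. By definition, the parametrizing sets depend only on the equivalence class.

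### 1.3 LIKELIHOOD

Each vertex carries a variable with finitely many states, at least two. Let $\mathcal M$ be the set of strictly positive distributions that satisfy the independences given by m-separation. It is a smooth submanifold of the simplex (Evans and Richardson 2013, 2014).

The **data** are a distribution $P$, normally the empirical one, and
$$\ell_{\mathcal G}(P)=\sup_{Q\in\mathcal M}E_P\log Q .$$
For positive $P$ the supremum is attained, and a maximizer is called an MLE. The marginal of $Q$ on $W$ is written $Q_W$.

**Definition 3 (system).** *A **system** $\nu$ assigns to each cell $C$ a positive function $\nu_C$ of $x_{\mathrm{Fa}(C)}$. If the components of $B$ are cells, $\nu_B$ denotes the product of their functions, with $\nu_\emptyset=1$. The system is **sub-Markov** if*
$$\sum_{x_v}\nu_C\le\nu_{C-v}\qquad\text{for every cell } C \text{ and every } v \text{ barren in } C. \tag{1}$$
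*It is **exact** if equality always holds.*

Suppose $B$ is ancestral, or initial in a cell, and $v$ is barren in $B$. Then $x_v$ occurs in only one factor of $\nu_B$, so (1) also holds with $B$ in place of $C$.

The following is a form of the district factorization (Tian and Pearl 2002, Richardson 2009).

**Proposition 4.** *$Q\in\mathcal M$ if and only if $Q=q_V$ for an exact system $q$.*

**Proof:** Let $q$ be exact. Summing out barren vertices shows that $q_V$ is a distribution whose marginal on each ancestral $W$ is $q_W$. So $q_V\in\mathcal M$ by Proposition 1.

Conversely, given $Q\in\mathcal M$, define $q_C=Q_{\mathrm{An}(C)}/q_{\mathrm{An}(C)\setminus C}$ by recursion on $|\mathrm{An}(C)|$. We show by induction that $Q_W=q_W$ for ancestral $W$. Let $v$ be barren in $W$, with district $C$. By Proposition 1,
$$Q_W/Q_{W-v}=Q(x_v\mid x_{\mathrm{Fa}(C)-v})=Q_{\mathrm{An}(C)}/Q_{\mathrm{An}(C)-v}=q_C/q_{C-v}.$$
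Hence $Q_W=q_W$. The same identity shows that $q_C$ depends only on $x_{\mathrm{Fa}(C)}$ and that $q$ is exact. $\square$

## 2 CONVEX FITTING OF DMAGS

Section 2.1 defines the program and proves that it respects Markov equivalence. Section 2.2 gives the graphical condition. Its sufficiency is proved in section 2.3, the consequences of its failure in section 2.4, and the main result in section 2.5.

### 2.1 RELAXED LIKELIHOOD

Put
$$\Lambda_{\mathcal G}(P)=\sup\{E_P\log\nu_V:\ \nu\text{ is sub-Markov}\}.$$
In the variables $\log\nu_C(x)$ the objective is linear, and (1) bounds a log-sum-exp function by a linear one. So the program is convex. It splits over the districts of $V$, and $\Lambda_{\mathcal G}\ge\ell_{\mathcal G}$ by Proposition 4.

There is also an additive description of systems, similar in form to the factorization of Andrews et al. (2022).

**Lemma 1.** *Positive functions $\nu_W(x_W)$, indexed by the ancestral sets, come from a sub-Markov system if and only if*

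*(s1) $\log\nu_W=\sum_{S\subseteq W}g_S(x_S)$ for some functions $g_S$ indexed by the non-empty parametrizing sets; and*

*(s2) $\sum_{x_v}\nu_W\le\nu_{W-v}$ whenever $v$ is barren in $W$.*

**Proof:** Given a system, Möbius inversion over the cells gives $\log\nu_C=\sum_{C'\subseteq C}h_{C'}(x_{\mathrm{Fa}(C')})$. The set $\mathrm{Fa}(C')$ is parametrizing, and it lies in an ancestral $W$ exactly when $C'$ lies in a district of $W$. This gives (s1), and (s2) was noted above.

Conversely, let $\log\nu_C$ be the sum of the $g_S$ with $\mathrm{top}(S)\subseteq C$. This system has the required products. Condition (s2) for $W=\mathrm{An}(C)$ gives (1), once the other districts are cancelled. $\square$

**Theorem 1.** *Markov equivalent DMAGs have the same set of functions $\nu_V$ with $\nu$ sub-Markov, and hence the same $\Lambda$.*

**Proof:** It suffices to treat one step of Proposition 2, with $a\to b$ in $\mathcal G$ and $a\leftrightarrow b$ in $\mathcal G'$. Every ancestral set of $\mathcal G$ is ancestral in $\mathcal G'$, and the parametrizing sets agree. So by Lemma 1, a sub-Markov system for $\mathcal G'$ yields one for $\mathcal G$ with the same $\nu_V$.

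For the converse, let $Z$ be the component of $a$ in $\mathrm{Pa}(b)$, computed in $\mathcal G$. A parent or spouse of a vertex of $Z$ is adjacent to $b$. Since $\mathcal G$ is ancestral, it follows that
$$\mathrm{Fa}(Z)\subseteq\mathrm{Pa}(b),\qquad\text{and every spouse of } Z \text{ outside } Z \text{ is a spouse of } b. \tag{2}$$

Let $\nu$ be sub-Markov for $\mathcal G$, and let $W$ be ancestral in $\mathcal G'$. Call $W$ *new* if it contains $b$ but not $a$. If $W$ is not new, it is ancestral in $\mathcal G$, and we put $\nu'_W=\nu_W$. If $W$ is new, then $W+a$ is ancestral in $\mathcal G$ by (2), and we put $\nu'_W=\sum_{x_a}\nu_{W+a}$.

We check that these functions come from a system. Let $W$ be new, and let $C$ be the district of $b$ in $W$. By (2), $C\cup Z$ is a union of districts of $W+a$ in $\mathcal G$. No other factor of $\nu_{W+a}$ involves $x_a$, because $b$ is the only child of $a$ in $W$. Define
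$$\nu'_C=\Big(\sum_{x_a}\nu_{C\cup Z}\Big)\Big/\nu_{Z\setminus(C+a)} .$$
This depends on $W$ only through $C$. By (2), it is a function of $C$ and its parents in $\mathcal G'$. Every other cell $C'$ of $\mathcal G'$ is a cell of $\mathcal G$, or the union of two cells joined by $a\leftrightarrow b$, and we put $\nu'_{C'}=\nu_{C'}$. Then each $\nu'_W$ is the product over the districts of $W$ in $\mathcal G'$.

It remains to check (s2). There are three cases.

- If $W$ is not new, (s2) is inherited from $\nu$, unless $v=a$ and $b\in W$. In that case it holds with equality by definition.
- If $W$ is new and $v\ne b$, then $v$ is not a parent of $b$, hence not of $a$. Apply (s2) to $v$ in $W+a$ and sum over $x_a$.
- If $W$ is new and $v=b$, apply (s2) to $b$ in $W+a$, and then to $a$. $\square$

### 2.2 JUNCTIONAL GRAPH

A family of sets has the **running intersection property** if its maximal members can be listed as $A_1,\dots,A_m$ so that, for each $j\ge2$, the set $A_j\cap(A_1\cup\dots\cup A_{j-1})$ lies in a single earlier member.

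**Definition 4 (junctional).** *Let $K$ be parametrizing. A subset $A\subseteq K$ is **guarded** in $K$ if there is a constrained set $N\supseteq A$ such that $N\cup K$ is parametrizing. A DMAG is **junctional** if, for every parametrizing $K$, the guarded subsets of $K$ have the running intersection property.*

Informally, $A$ takes part in an independence that is destroyed by conditioning on the rest of $K$. Being junctional is a property of the equivalence class. Its failure can be put in a normal form.

**Definition 5 (obstruction).** *An **obstruction** consists of a set $K$ of $k\ge3$ vertices and constrained sets $N_1,\dots,N_k$, such that, with $e_i=N_i\cap K$:*

*(o1) the $e_i$ are either the consecutive pairs in a cyclic ordering of $K$, or the subsets of $K$ of size $k-1$; and*

*(o2) if $Y$ is a union of a subset of $K$ with some of the $N_i$ (possibly none), and $Y\cap K$ lies in no $e_j$, then $Y$ is parametrizing.*

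**Lemma 2.** *A DMAG that is not junctional has an obstruction. In any obstruction, no vertex of $K$ is an ancestor of another.*

**Proof:** Suppose the property fails for $K^*$. Form the undirected graph in which two vertices are joined when they lie in a common guarded subset of $K^*$. A family has the running intersection property if and only if this graph is chordal and each of its cliques lies in a member (Beeri et al. 1983). So we can choose $K\subseteq K^*$ to be a chordless cycle of length at least four, or a minimal unguarded clique of size at least three.

The maximal guarded subsets $e_i$ of $K^*$ that lie within $K$ then satisfy (o1). Let $N_i$ witness that $e_i$ is guarded. By maximality, $N_i\cap K=e_i$.

Since $N_i$ is constrained and $N_i\cup K^*$ is not, some barren vertex of $N_i\cup K^*$ lies outside $N_i$. It is barren in $K^*$ too, so $\mathrm{top}(N_i\cup K^*)$ meets, and hence contains, $\mathrm{top}(K^*)$. Therefore the union of $K^*$ with any of the $N_i$ has all the corresponding tops in one district, and is parametrizing. If a set $Y$ as in (o2) is constrained, it thus witnesses that $Y\cap K$ is guarded. This proves (o2).

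Finally, suppose $z\in K$ is a proper ancestor of $w\in K$. By (o1), some $e_i$ contains $w$ but not $z$. Then $N_i+z$ is constrained, contrary to (o2). $\square$

A parametrizing set with no ancestral relations among its vertices is known as a **head**. By Lemma 2, a class is junctional whenever some member has no head of three or more vertices. The following examples show that head size is not the whole story.

*Example 1.* Take a bi-directed graph, on at least four vertices, whose missing edges form a perfect matching. The constrained sets are the missing pairs, which are disjoint, so the graph is junctional. Yet $V$ is a head in every equivalent DMAG.

*Example 2.* In $x\to b\leftrightarrow c\leftrightarrow d\leftarrow y$, the three pairs of $K=\{b,c,d\}$ are guarded, by $\{b,d\}$, $\{b,c,y\}$ and $\{c,d,x\}$. This graph is not junctional.

*Example 3.* Let $a_1,a_2,a_3$ form a bi-directed triangle, with parents $x_1\to a_1$ and $x_2\to a_2$. This graph is junctional, since directing both edges out of $a_3$ gives an equivalent graph with no head of size three. Now add a vertex $y$ with $a_1\to y\leftarrow a_2$ and $a_3\leftrightarrow y$. The set $\{x_1,a_1,a_2,y\}$ guards the one pair of the triangle that was not guarded before, and the property is lost. So an obstruction can be created by a descendant of $K$.

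### 2.3 COMPLETION OF A SYSTEM

We want to enlarge a sub-Markov system to an exact one. Completing every cell in turn would fix more marginals than can later be extended. We therefore single out the cells that have to be completed in advance.

Call a subset of a cell $T$ **held** in $T$ if it is empty, or guarded in $T$, or disjoint from $\mathrm{De}(p)$ for some $p\in\mathrm{Pa}(T)\setminus T$. Allowing any $p\in\mathrm{An}(T)\setminus T$ gives the same notion: follow a directed path from $p$ and stop just before it first enters $T$.

Call a cell **closed** if it is held in every cell that properly contains it. The districts of $V$ are closed.

**Lemma 3.** *Let $T$ be a cell.*

*(h1) The maximal held subsets of $T$ are proper and initial.*

*(h2) If $\mathcal G$ is junctional, they have the running intersection property.*

*(h3) An initial set $B$ that is not held has a component $C$ such that $B=\mathrm{An}(C)\cap T$ and $B\cup(\mathrm{Pa}(T)\setminus T)\subseteq\mathrm{Fa}(C)$.*

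**Proof:** (h1) A set $N$ that guards a subset of $T$ cannot contain $T$, and it still guards after its ancestors in $T$ are added. Sets of the form $T\setminus\mathrm{De}(p)$ are plainly proper and initial.

(h2) The cell $T$ is parametrizing, so its guarded subsets have the property. Suppose that $A=T\setminus\mathrm{De}(p)$, with $p\in\mathrm{Pa}(T)\setminus T$, is not guarded. Since $T+p$ is parametrizing, so is $A+p$. Its barren vertices include $p$ and lie in one district of $\mathrm{An}(A+p)$. But $T$ is a district of the larger set $\mathrm{An}(T)$, and it omits $p$. So $p$ is the only barren vertex, and $A\subseteq\mathrm{An}(p)$.

Every initial set therefore contains $A$ or is contained in it. Adding $A$ to the family either leaves the maximal members unchanged or makes $A$ the only one.

(h3) Put $N=B\cup(\mathrm{Pa}(T)\setminus T)$. Each $p\in\mathrm{Pa}(T)\setminus T$ has a descendant in $B$, so $\mathrm{An}(N)=\mathrm{An}(B)$. The set $N\cup T=\mathrm{Fa}(T)$ is parametrizing and $B$ is not guarded, so $N$ is parametrizing. Its barren vertices lie in $B$. Take $C=\mathrm{top}(N)$. $\square$

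**Lemma 4.** *Let $T$ be a closed cell.*

*(c1) If $T'$ is a cell not contained in $T$, then $T\cap T'$ is held in $T'$.*

*(c2) Every component of a maximal held subset of $T$ is closed.*

**Proof:** (c1) We may assume that $T$ meets $T'$. Let $T^+$ be the district of $\mathrm{An}(T\cup T')$ that contains both. It properly contains $T$, so $T$ is held in $T^+$.

Suppose $N$ guards $T$ in $T^+$. Then $N\cup T'$ is a subset of the parametrizing set $N\cup T^+$ with the same ancestors. So it is parametrizing, and $N$ guards $T\cap T'$ in $T'$. Otherwise some $p\in\mathrm{Pa}(T^+)\setminus T^+$ has no descendant in $T$. Then $p\in\mathrm{An}(T')\setminus T'$, and again $T\cap T'$ is held in $T'$.

(c2) Let $C$ be a component of the maximal held set $A$, and let $T'\supsetneq C$ be a cell. If $T'\not\subseteq T$, then $C$ is held in $T'$ by (c1). So let $T'\subseteq T$. Being connected, $T'$ is not contained in $A$.

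If $A=T\setminus\mathrm{De}(p)$, then $p\in\mathrm{An}(T')\setminus T'$, and $C$ is held in $T'$. If $N$ guards $A$ in $T$, then $N\cup T'$ is parametrizing, for otherwise it would guard the larger set $A\cup T'$. So $N$ guards $C$ in $T'$. $\square$

**Theorem 2.** *If $\mathcal G$ is junctional and $\nu$ is sub-Markov, then $Q\ge\nu_V$ pointwise for some $Q\in\mathcal M$.*

**Proof:** We treat the closed cells in order of size, and maintain two properties.

- A positive function $q_C$ has been defined for exactly those cells $C$ that lie in a treated cell, and these functions satisfy (1) with equality.
- For every treated cell $T$ we have $q_T\ge\nu_T$.

Let $T$ be the next closed cell. A cell $C\subseteq T$ already has its function if and only if it is held in $T$: one direction is (c1), and the other is (c2).

Let $A_1,\dots,A_m$ be the maximal held sets. By (c2), $q_{A_j}\ge\nu_{A_j}$. Together with (1), this gives
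$$d_j:=q_{A_j}-\sum_{x_{T\setminus A_j}}\nu_T\ \ge\ 0 .$$
Fix the values on $\mathrm{Pa}(T)\setminus T$. The $d_j$ are then measures on the variables in the $A_j$. They agree on each $A_i\cap A_j$, and in total mass, because $q_{A_i}$ and $q_{A_j}$ both have marginal $q_{A_i\cap A_j}$.

By (h2), some non-negative measure $d$ on the variables in $T$ has these marginals. To obtain it, multiply $d_1$ by the conditionals of $d_2,\dots,d_m$ in running intersection order, and make any remaining variables uniform.

Put $r=\nu_T+d$, and let $r_B$ be its marginal on an initial set $B$. Then $r_B=q_B$ whenever $B$ is held.

Now take the initial sets $B$ that are not held, in order of size. With $C$ as in (h3), define
$$q_C=r_B/q_{B\setminus C}.$$
The denominator is available: every other component $C'$ of $B$ is held, or was handled at the smaller set $\mathrm{An}(C')\cap T$. By (h3), $q_C$ is a function of $x_{\mathrm{Fa}(C)}$. Each cell $C\subseteq T$ that is not held is handled exactly once, at $B=\mathrm{An}(C)\cap T$, and by (h1) no held cell is redefined.

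Thus $r_B=q_B$ for all initial $B$. For a newly handled $C$ and a vertex $v$ barren in it, cancel the other components from $\sum_{x_v}r_B=r_{B-v}$. This gives equality in (1). Also $q_T=r\ge\nu_T$.

When all closed cells have been treated, $q$ is an exact system and $q_V\ge\nu_V$. Proposition 4 finishes the proof. $\square$

### 2.4 CONSEQUENCES OF AN OBSTRUCTION

Given a product distribution $\pi$, call a function of $x_S$ **pure on** $S$ if its $\pi$-average over each single variable of $S$ is zero.

**Lemma 5.**

*(p1) For each constrained $N$ there is a set $R\supseteq N$ such that, for every $Q\in\mathcal M$, $\log Q_R$ is a sum of two functions of $x_R$, each omitting a variable of $N$.*

*(p2) Let $\pi$ be a positive product distribution, and let $\psi_i$ be pure on a non-empty set $S_i$. If every union of the $S_i$ is parametrizing and $Q=\pi(1+\sum_i\psi_i)$ is positive, then $Q\in\mathcal M$.*

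**Proof:** For (p1), let $Z\supseteq N\setminus\{u,w\}$ m-separate $u,w\in N$, and take $R=Z\cup\{u,w\}$.

For (p2), let $Z$ m-separate $X$ and $Y$. The marginal of $Q$ on $X\cup Y\cup Z$ keeps only the terms whose $S_i$ lies in that set. By Proposition 1, a parametrizing subset of $X\cup Y\cup Z$ cannot meet both $X$ and $Y$. This applies to the union of those $S_i$, so the marginal factorizes as required. $\square$

Fix an obstruction. Both constructions below use a large integer $M$ and the following state spaces. Every vertex carries a spare bit. Each $v\in K$ also carries a coordinate $t_v$, to be specified. For each $i$, each $v\in N_i$ also carries a coordinate $\gamma^i_v\in\mathbb Z_M$.

Let $U$ be the uniform distribution, and let $E_i$ be the event $\sum_{v\in N_i}\gamma_v^i=0$. Under $U$ it has probability $1/M$, even given all variables but one in $N_i$.

Data concentrated on $E_i$ violate the constraint on $N_i$ grossly. They pull on the marginal of $e_i$, while taking up almost none of the fitted probability.

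**Theorem 3.** *If $\mathcal G$ has an obstruction, then $\Lambda_{\mathcal G}(P)>\ell_{\mathcal G}(P)$ for some state spaces and some positive $P$.*

**Proof:** Each $v\in K$ lies in at least two of the $e_i$. Let $t_v$ be a vector of signs $t_v^i$, one for each $e_i\ni v$, whose product is $1$. Put
$$\chi_1=-\prod_{v\in e_1}t^1_v,\qquad \chi_i=\prod_{v\in e_i}t^i_v\quad(i>1).$$
Under $U$, each $\chi_i$ is pure on $e_i$. Since $\prod_i\chi_i=-1$, the number $F=\frac12\sum_i(1-\chi_i)$ of negative signs is always at least one.

Let $\delta=1/(k+2)$ and $\beta=1-\delta-\delta\sum_i\chi_i$, so that $\beta\ge\delta$. The $\chi_i$ are orthogonal, so
$$n:=E_U[\beta(F-1)]=k/2-1+\delta .$$
Define
$$P_0=U\beta(F-1)/n,\qquad P_i=U(\cdot\mid E_i),\qquad P=\eta P_0+\frac{1-\eta}{k}\sum_{i=1}^kP_i .$$

*An upper bound for the model.* Let $Q\in\mathcal M$ and $\rho_i=E_Q\chi_i$. Take $R\supseteq N_i$ from (p1). Under $P_i$ the variables outside $R$ are uniform given $x_R$, and every marginal that omits a vertex of $N_i$ is uniform. The inequalities of Gibbs and Pinsker give
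$$E_{P_i}\log\frac QU\ \le\ E_{P_i}\log\frac{Q_R}{U_R}\ =\ E_U\log\frac{Q_R}{U_R}\ \le\ -\frac{\rho_i^2}{2}.$$
From $\log y\le y-1$ we also have
$$E_{P_0}\log\frac{Q}{U\beta}\ \le\ \frac{E_Q(F-1)}{n}-1\ =\ -\frac{\delta+\frac12\sum_i\rho_i}{n}.$$
Combining these bounds and maximizing over the $\rho_i$,
$$E_P\log\frac QU\ \le\ \eta E_{P_0}\log\beta-c,\qquad c=\frac{\eta\delta}{n}-\frac{\eta^2k^2}{8n^2(1-\eta)}. \tag{3}$$
Fix $\eta$ small enough that $c>0$. Neither $c$ nor $E_{P_0}\log\beta$ depends on $M$.

*A better sub-Markov system.* For $Y\subseteq V$, put $\beta_Y=1$ if $Y\cap K$ lies in some $e_j$. Otherwise put
$$\beta_Y=E_U[\beta\mid x_Y]=1-\delta-\delta\sum_{e_i\subseteq Y}\chi_i .$$
The average of $\beta_Y$ over $x_v$ is at most $\beta_{Y-v}$, because $1-\delta-\delta\chi_j\le1$.

Let $\varphi_Y=1$ if $E_i$ holds for some $N_i\subseteq Y$, and $\varphi_Y=\beta_Y$ otherwise. The average of $\varphi_Y$ over $x_v$ is at most $\varphi_{Y-v}+k/M$. With $\varepsilon=k/(M\delta)$ and $M$ large, the functions
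$$\nu_Y=(1-\varepsilon)^{|Y|}\,U_Y\,\varphi_Y$$
therefore satisfy $\sum_{x_v}\nu_Y\le\nu_{Y-v}$ for all $v\in Y$. This gives (s2).

For (s1), let $\mathcal U$ be the family of all unions of a subset of $K$ with some of the $N_i$. The function $\varphi_Y$ depends on $Y$ only through the largest member of $\mathcal U$ inside $Y$. Möbius inversion on $\mathcal U$ gives
$$\log\varphi_Y=\sum_{S\in\mathcal U,\ S\subseteq Y}g_S(x_S).$$
If $S\cap K$ lies in some $e_j$, then $\varphi=1$ on all subsets of $S$, so $g_S=0$. The other members of $\mathcal U$ are parametrizing by (o2). The remaining factors of $\nu_Y$ contribute only terms for single vertices. So by Lemma 1, $\nu_V$ comes from a sub-Markov system.

Under each $P_i$ with $i\ge1$ we have $\varphi_V=1$. Under $P_0$ we have $\varphi_V=\beta$ except with probability at most $k/M$. Hence
$$E_P\log(\nu_V/U)\ \to\ \eta E_{P_0}\log\beta\qquad(M\to\infty),$$
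which exceeds the bound (3) for large $M$. Since $E_U\log(Q/U)\le0$, the gap survives when $P$ is made positive by mixing in a little of $U$. $\square$

*Remark.* The gap is not an artifact of using only ancestral sets. One could introduce a function $\nu_Y$ for every $Y\subseteq V$, impose all marginal inequalities, and add every affine relation among the $\log Q_Y(x_Y)$ that holds throughout $\mathcal M$. The functions above would remain feasible.

Indeed, let $S$ be parametrizing, and let $\psi$ be pure on $S$ under $\pi$. By (p2), $\pi(1+\tau\psi)\in\mathcal M$ for small $\tau$. The derivative of its log-marginals at $\tau=0$ is the array $(\psi\,\mathbf 1[S\subseteq Y])_Y$. As $\pi$ varies, such $\psi$ span all functions of $x_S$. So $(\log\nu_Y)_Y$ lies in the affine hull of the log-marginals of $\mathcal M$.

We turn to the likelihood itself. Call $Q\in\mathcal M$ **stationary** for $P$ if the derivative of $E_P\log Q$ along $\mathcal M$ vanishes at $Q$.

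**Theorem 4.** *Suppose $\mathcal G$ has an obstruction in which $K$ contains two non-adjacent vertices. Then, for some state spaces and some positive $P$, there is a stationary point that is not an MLE.*

**Proof:** Choose such an obstruction with $K$ minimal, and let $u,w\in K$ be non-adjacent. Let each $t_v$ be a single sign. We define independent signs $s_0=t_u,\dots,s_r=t_w$, real numbers $\alpha_0,\dots,\alpha_r$, and an index set $J$, according to the shape in (o1).

*Case 1: the $e_i$ form a cycle* (this includes $k=3$). The pair $\{u,w\}$ is constrained, so by (o2) it is one of the $e_i$. Let $r=k-1$. Let $s_0,\dots,s_r$ be the signs met along the rest of the cycle, whose edges we number $e_1,\dots,e_r$. Put $J=\{1,\dots,r\}$. Let $\alpha_j=(-1)^j$ if $r$ is even, and $\alpha_j=(-1)^j(1-2j/r)$ if $r$ is odd.

*Case 2: $k\ge4$ and the $e_i$ have size $k-1$.* Any parametrizing subset of $K$ with at least three vertices is again an obstruction, with those $N_i$ that do not contain it. By minimality, every proper parametrizing subset of $K$ is complete.

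So $K-u$ and $K-w$ are not both parametrizing. Otherwise any third vertex $z\in K$ would give $u\leftrightarrow z\leftrightarrow w$ by Lemma 2, and this triple is parametrizing. We may thus assume that $e_2=K-u$ is constrained, and write $e_1=K-w$. Put
$$r=2,\qquad s_1=\prod_{v\in K\setminus\{u,w\}}t_v,\qquad J=\{1\},\qquad(\alpha_0,\alpha_1,\alpha_2)=(1,0,1).$$

In both cases $s_{j-1}s_j$ is pure on $e_j$ under $U$, for $1\le j\le r$. Define
$$H_j=\mathbf 1[s_{j-1}=s_j],\qquad D=\sum_{j=1}^r\mathbf 1[s_{j-1}\ne s_j]-\mathbf 1[s_0\ne s_r]\ \ge\ 0,$$
and let
$$P\ \propto\ U\cdot\Big(D+\sum_{j\in J}M H_j\mathbf 1_{E_j}\Big).$$

*$U$ is stationary.* Up to an additive constant, the expression in parentheses equals
$$\tfrac12s_0s_r-\tfrac12\sum_{j\in\{1,\dots,r\}\setminus J}s_{j-1}s_j+\sum_{j\in J}H_j(M\mathbf 1_{E_j}-1).$$
Each term $\psi$ here is pure on a constrained set, namely $\{u,w\}$, $e_j$ or $N_j$. With $R$ from (p1), $E_U[\psi\log Q_R]=0$ throughout $\mathcal M$. At $Q=U$, this quantity has the same derivative as $E_U[\psi\log Q]$. So $U$ is stationary.

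*A competitor in the model.* For small $\tau>0$, let $\pi=U\prod_j(1+\tau\alpha_js_j)$. In both cases this is a product distribution.

The sign vectors $(s_0,\dots,s_r)$ with at most one change of sign have $D=0$. They are closed under negation and span $\mathbb R^{r+1}$. So there is an odd function $f(s_0,\dots,s_r)$ that vanishes wherever $D>0$ and satisfies $E_U[fs_j]=\alpha_j$ for all $j$. Put
$$h=\alpha_0\alpha_rs_0s_r+\sum_{j=1}^r\alpha_{j-1}\alpha_js_{j-1}s_j,\qquad \mu=U(1+\tau f+\tau^2h).$$
Then $\mu$ and $\pi$ have the same marginal on every $e_i$. In Case 1 their first and second moments agree on each edge. In Case 2 their difference is a multiple of $Us_0s_1s_2$.

For $j\in J$, the distribution $\mu_j=U(1+\tau\alpha_{j-1}s_{j-1})(1+\tau\alpha_js_j)$ agrees with them on $e_j$. Define
$$Q=\mu+\sum_{j\in J}\Big(\mathbf 1_{E_j}-\frac1M\Big)(\mu_j-\mu).$$
This is positive for small $\tau$, uniformly in $M$.

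Expand $Q/\pi-1$ into functions that are pure under $\pi$. The terms from $\mu-\pi$ are pure on subsets of $K$ that lie in no $e_i$. The terms from the $j$th summand are pure on sets $S\cup N_j$ with $S\subseteq K$ and $S\not\subseteq e_j$. All unions of these sets are parametrizing by (o2). So $Q\in\mathcal M$ by (p2).

*The competitor is better.* As $M\to\infty$, $E_P\log(Q/U)$ tends to a fixed positive multiple of
$$E_U\Big[D\log\frac{\mu}{U}\Big]+\sum_{j\in J}E_U\Big[H_j\log\frac{\mu_j}{U}\Big].$$
Since $f=0$ wherever $D>0$, this equals $\kappa\tau^2+O(\tau^4)$, where
$$\kappa=\tfrac12\alpha_0\alpha_r-\tfrac12\sum_{j=1}^r\alpha_{j-1}\alpha_j-\tfrac14\sum_{j\in J}(\alpha_{j-1}^2+\alpha_j^2).$$
In Case 1, $\kappa=\frac12$ for even $r$, and $\kappa=\frac12-\frac1r$ for odd $r\ge3$. In Case 2, $\kappa=\frac14$. So $Q$ has larger likelihood than $U$ when $\tau$ is small and $M$ is large. Mixing a little of $U$ into $P$ makes it positive and preserves both conclusions. $\square$

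### 2.5 THE MAIN RESULT

**Theorem 5.** *For a DMAG $\mathcal G$, consider the following statements, the last three being asserted for all finite state spaces.*

1. *$\mathcal G$ is junctional.*
2. *$\Lambda_{\mathcal G}(P)=\ell_{\mathcal G}(P)$ for all $P$.*
3. *Every positive $P$ has a unique MLE.*
4. *For every positive $P$, every stationary point is an MLE.*

*Then $(1)\Leftrightarrow(2)\Rightarrow(3)\Rightarrow(4)$. If some DMAG equivalent to $\mathcal G$ has no triangle of bi-directed edges, all four statements are equivalent.*

**Proof:** Theorem 2 shows that statement 1 implies statement 2. Lemma 2 and Theorem 3 give the converse.

Next assume statement 1, and suppose that a positive $P$ has two MLEs, with exact systems $q$ and $q'$. By the Cauchy–Schwarz inequality, $\nu_C=\sqrt{q_Cq'_C}$ is a sub-Markov system. It satisfies $E_P\log\nu_V=\ell_{\mathcal G}(P)$, and $\nu_V$ has total mass less than one. The distribution supplied by Theorem 2 then has strictly larger likelihood, which is impossible. This proves statement 3.

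To pass from statement 3 to statement 4, we adapt a familiar argument about sets with unique nearest points. Let $\Delta$ be the open simplex, and let $\mathcal N$ be the set of pairs $(Q,P)\in\mathcal M\times\Delta$ with $Q$ stationary for $P$. For each $Q$, stationarity places $\dim\mathcal M$ independent linear conditions on $P-Q$, and these vary smoothly with $Q$. So $\mathcal N$ is a manifold of the same dimension as $\Delta$.

If the MLE $\hat Q(P)$ is always unique, it is continuous in $P$, by compactness of the closure of $\mathcal M$. Then $P\mapsto(\hat Q(P),P)$ is a continuous injection of $\Delta$ into $\mathcal N$. Its image is open by invariance of domain, and closed because global optimality is a closed condition. Any $(Q,P)\in\mathcal N$ is joined by a segment in $\mathcal N$ to $(Q,Q)$, which lies in the image. So $(Q,P)$ lies in the image too, which is statement 4.

Finally, the four statements depend only on the equivalence class. So assume that $\mathcal G$ itself has no bi-directed triangle, and is not junctional. By Lemma 2 it has an obstruction, and all edges within $K$ are bi-directed. Since $|K|\ge3$, two vertices of $K$ are non-adjacent. By Theorem 4, statement 4 fails. $\square$

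The triangle condition can be checked on a single graph. The loyal equivalent graphs of Zhang and Spirtes (2005) contain only those bi-directed edges that every member of the class contains. So it suffices to inspect one of them.

## 3 Conclusion

We have given a convex program for every DMAG and identified the equivalence classes on which it is exact. For a junctional class and positive data, Theorem 2 shows that the optimal $\nu_V$ is itself the MLE. By Theorem 1, any member of the class can be used to compute it. For other classes the program still gives a score-equivalent upper bound on the likelihood. If an optimal $\nu_V$ has total mass one, every inequality in (1) is tight, and $\nu_V$ is a certified global maximum.

The characterization of exactness covers all DMAGs, but the characterization of uniqueness does not. Theorem 4 leaves open the classes in which every obstruction is a complete bi-directed set, and some of these do have unique estimates. An example is a bi-directed triangle in which each vertex has its own parent. It is not junctional, but its constraints are linear in the conditional distribution of the triangle, so the theorem of Drton (2009) applies.

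Two further questions remain. The counterexamples in section 2.4 use large state spaces, so a weaker condition may suffice for binary variables. Also, the proof of Theorem 2 shows that Definition 4 need only be checked on cells, but we have not determined whether this can be done in time polynomial in the number of vertices.
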